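# Acceptance-Rejection as Rearrangement: A Short Proof of Tan's Variance Comparison

Claude

*Autonomous unpublished manuscript*

Tan (2006) proved that, for bounded importance weights and square-integrable integrands, self-normalized importance sampling is asymptotically at least as efficient as rejection sampling or independence Metropolis-Hastings sampling with the same proposal. This article gives an elementary proof of the Metropolis-Hastings case, which is the substantial one. In a stationary run, each step rearranges the list formed by the initial state and the proposals, and leaves the distribution of that list unchanged. A single covariance calculation then gives the theorem, with no multi-step transition probabilities, jump chain, or operator theory. The same calculation bounds the variance of the stationary average from below at every sample size, even for unbounded weights.

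**Key Words:** Asymptotic variance; Detailed balance; Importance sampling; Independence sampler; Rao-Blackwellization; Rejection sampling.

## 1. INTRODUCTION

A sample from one distribution can be used to estimate expectations under another, either by weighting the observations or by accepting some and rejecting the rest. Let the target $P$ have density $p(x)=q(x)/Z$ and the proposal $\Gamma$ have density $\rho(x)$, both with respect to a measure $\mu_0$ on a space $\mathcal X$. Assume that $\rho>0$ wherever $q>0$. Put $w=p/\rho$, with $w=0$ where $\rho=0$, so that $dP=w\,d\Gamma$.

The goal is to estimate $E_p(\varphi)$. We assume throughout that $E_p(\varphi^2)<\infty$, and write

$$
f=\varphi-E_p(\varphi),\qquad V=E_p(wf^2)=E_\rho(w^2f^2).
$$

From independent draws $y_1,\dots,y_n$ with distribution $\Gamma$, one can form the self-normalized importance sampling estimator

$$
\tilde\varphi_n=\sum_{i=1}^n w(y_i)\varphi(y_i)\Big/\sum_{i=1}^n w(y_i). \tag{1.1}
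$$

Here and below, an estimator is set to zero if its denominator vanishes. Tan (2006) calls (1.1) the likelihood estimator, having derived it from the model of Kong et al. (2003). Its error is $\sum w(y_i)f(y_i)/\sum w(y_i)$ when the denominator is positive. If $V<\infty$, the central limit theorem and the law of large numbers therefore give

$$
\sqrt n\,[\tilde\varphi_n-E_p(\varphi)]\Rightarrow N(0,V). \tag{1.2}
$$

Tan works under the envelope condition

$$
q\le C\rho,\quad\text{that is,}\quad w\le M=C/Z, \tag{1.3}
$$

which makes $V$ finite.

The two acceptance-rejection schemes supplement the proposals with independent uniform $(0,1)$ variables $u_1,u_2,\dots$.

- *Rejection sampling keeps $y_t$ when $u_t\le w(y_t)/M$.*
- *Independence Metropolis-Hastings sampling (IMH) starts from $x_0$, chosen independently of all the $y_t$ and $u_t$. It sets $x_t=y_t$ when $u_t\le\alpha(x_{t-1},y_t)$, and $x_t=x_{t-1}$ otherwise.*

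Here $\alpha(x,y)=\min\{1,w(y)/w(x)\}$, with $\alpha(x,y)=1$ if $w(x)=0$. The crude Monte Carlo estimator averages $\varphi$ over the kept proposals in the first scheme, and over $x_1,\dots,x_n$ in the second.

Following comparisons by Liu (1996), Tan (2006, theorems 1–3) showed that under (1.3) neither crude estimator has smaller asymptotic variance than (1.1). The work lies in his Theorem 3, on IMH, for which we know of two proofs. Tan's starts from the $k$-step transition formula of Smith and Tierney (1996). It splits each autocovariance in two, writes one part as an integral of squares, and sums the other over all lags. The proof of Deligiannidis and Lee (2018, proposition 2) allows unbounded weights and passes to the jump chain of accepted states. It uses an identity between the asymptotic variances of the two chains and the positivity of the jump operator, both from Doucet et al. (2015).

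The proof given here uses only detailed balance and the fact that a sum does not depend on the order of its terms. Its ingredients have precedents. Reading an acceptance as an exchange between a target coordinate and a proposal coordinate is the swap move of Geyer (1991). Pooling the current state with a batch of proposals is the device of Tjelmeland (2004) and Andrieu, Doucet, and Holenstein (2010). Closest in method are Atchadé and Perron (2005), who studied control variates built from the IMH proposals at a fixed sample size. Our statistic $T$ in Section 3.1 is such a control variate, with a term added for the initial state. We claim no priority for these ingredients separately. The contribution is the short derivation of Tan's inequality from them, which we have not seen elsewhere.

Section 2 covers rejection sampling for completeness, and Section 3 covers IMH. All proofs are in the Appendix.

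## 2. REJECTION SAMPLING

The sampler may be stopped after a given number of trials or a given number of acceptances. Under either rule the comparison comes down to

$$
V=E_p(wf^2)\le M\operatorname{var}_p(\varphi), \tag{2.1}
$$

which is immediate from $w\le M$.

**Theorem 1** (Tan 2006, theorems 1 and 2). *Assume (1.3) and $E_p(\varphi^2)<\infty$.*

*(a) With $n$ trials, the likelihood and crude estimators have asymptotic variances $V/n$ and $M\operatorname{var}_p(\varphi)/n$, respectively.*

*(b) With sampling stopped at the $l$th acceptance, they have asymptotic variances $V/(Ml)$ and $\operatorname{var}_p(\varphi)/l$, respectively.*

*In each case the first variance is at most the second.*

These limits are routine, and we obtain them essentially as Tan did.

## 3. INDEPENDENCE METROPOLIS-HASTINGS SAMPLING

Write $\bar\varphi_n=n^{-1}\sum_{t=1}^n\varphi(x_t)$. We first recall what its asymptotic variance means. Under (1.3) the chain is uniformly ergodic (Mengersen and Tweedie 1996, theorem 2.1). For a uniformly ergodic chain with $E_p(\varphi^2)<\infty$, the stationary autocovariances $\gamma_k$ of $\varphi(x_t)$ are absolutely summable, and $\sqrt n\,[\bar\varphi_n-E_p(\varphi)]\Rightarrow N(0,\sigma^2)$ from every initial distribution (Tierney 1994; Jones 2004). Here

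$$
\sigma^2=\gamma_0+2\sum_{k\ge1}\gamma_k=\lim_{n\to\infty}n\operatorname{var}(\bar\varphi_n), \tag{3.1}
$$

with the variance computed for $x_0\sim P$.

Tan's Theorem 3 is the inequality $V\le\sigma^2$, and his proof begins from the same standard facts. We use them only to identify the limit (3.1) as the quantity to be bounded.

### 3.1 REARRANGEMENT

Each step of the sampler holds two points, $x_{t-1}$ and $y_t$, and retains one of them as $x_t$. Call the other $z_t$. Thus $z_t=x_{t-1}$ after an acceptance and $z_t=y_t$ after a rejection. For $0\le t\le n$, list the current state, the discarded points, and the unused proposals:

$$
A_t=(x_t,\ z_1,\dots,z_t,\ y_{t+1},\dots,y_n).
$$

**Lemma 1.** *Let $x_0\sim P$. Each $A_t$ is a rearrangement of $A_0=(x_0,y_1,\dots,y_n)$ and has the same distribution as $A_0$, namely $P\times\Gamma^n$.*

A total of the form $T=h(x_0)+\sum_{i=1}^n h(y_i)$ is unaffected by rearrangement. Its covariance with every $\varphi(x_t)$ therefore equals its covariance with $\varphi(x_0)$, which is known by independence. A suitable choice of $h$ gives the main result.

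**Theorem 2.** *Assume $E_p(\varphi^2)<\infty$, and let $x_0\sim P$. Whether or not $w$ is bounded,*

$$
\operatorname{var}(\bar\varphi_n)\ \ge\ E_p\!\left(\frac{wf^2}{n+w}\right)\qquad\text{for every } n\ge1, \tag{3.2}
$$

*and hence $\liminf_n n\operatorname{var}(\bar\varphi_n)\ge V$. In particular, $V\le\sigma^2$ under (1.3).*

Since $\sigma^2$ does not depend on the initial distribution, the last assertion is Tan's Theorem 3 in full. The assertion for unbounded $w$ contains the comparison of Deligiannidis and Lee (2018).

The only property of $\alpha$ used for (3.2) is that $w(x)\alpha(x,y)$ is symmetric. The bound thus holds for any acceptance rule with this property, such as that of Barker (1965). The two earlier proofs exploit the particular form of the Metropolis rule. On the way they obtain the sharper bound $\sigma^2\ge 2E_p(f^2/a)-E_p(f^2)$, where $a(x)$ is the probability of acceptance from $x$. That bound is not part of Tan's theorem, and we do not reprove it.

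### 3.2 RAO-BLACKWELLIZATION

The lemma also shows why importance sampling is the estimator that appears in the comparison. This subsection is not needed for Theorem 2.

Casella and Robert (1996) conditioned $\bar\varphi_n$ on the proposals in their observed order. Perron (1999) and Atchadé and Perron (2005) conditioned on the order statistics of the proposals, and Jacob, Robert, and Smith (2011) averaged over selected permutations of them. If we also forget which point was the initial state, the conditional expectation has a closed form. Put $y_0=x_0$, and let $\mathcal S$ be the $\sigma$-field of events $\{A_0\in D\}$ with $D$ measurable and invariant under permutations of the $n+1$ coordinates.

**Theorem 3.** *Assume $E_p(\varphi^2)<\infty$, and let $x_0\sim P$. For every $n\ge1$,*

$$
E(\bar\varphi_n\mid\mathcal S)=\sum_{i=0}^n w(y_i)\varphi(y_i)\Big/\sum_{i=0}^n w(y_i). \tag{3.3}
$$

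The right side of (3.3) is known to be unbiased when one point of the pool is drawn from $P$; see Andrieu et al. (2010) and Deligiannidis et al. (2024). Theorem 3 identifies it as a Rao-Blackwellization of the stationary IMH average. By Jensen's inequality, its risk is then no larger than that of $\bar\varphi_n$ under any nonnegative convex loss. It differs from (1.1) by the term $i=0$, and no finite-sample domination is claimed for (1.1) itself.

## 4. SUMMARY

For a square-integrable integrand, Tan's comparison with rejection sampling is the bound $w\le M$. His comparison with IMH follows by keeping track of the discarded points. A stationary run is then a sequence of exchanges that preserve a product distribution, so the one covariance needed can be computed at time zero. The argument depends on all proposals having one fixed distribution, and it says nothing about state-dependent proposals.

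## APPENDIX

**Proof of Theorem 1:** Let $I_t$ indicate acceptance at trial $t$. For every $P$-integrable $g$, we have $E[I_t\,g(y_t)]=E_p(g)/M$.

(a) Once a proposal has been accepted, the error of the crude estimator is $\sum I_tf(y_t)/\sum I_t$. The terms of the numerator are independent and identically distributed (iid) with mean zero and variance $\operatorname{var}_p(\varphi)/M$. Also, $n^{-1}\sum I_t\to1/M$ almost surely. Hence $\sqrt n$ times the error converges in distribution to $N(0,M\operatorname{var}_p(\varphi))$. The likelihood estimator is covered by (1.2).

(b) The accepted points are iid from $P$, so their average has variance $\operatorname{var}_p(\varphi)/l$. The number of trials $N_l$ is a sum of $l$ iid geometric variables with mean $M$, so $N_l/l\to M$ almost surely.

Anscombe's theorem (Chow and Teicher 1988, sec. 9.4) states that if the $\xi_i$ are iid with mean zero and finite variance $v$, and $N_l/l$ tends in probability to a positive constant, then $N_l^{-1/2}\sum_{i\le N_l}\xi_i\Rightarrow N(0,v)$. Apply it to $\xi_i=w(y_i)f(y_i)$. Since $N_l^{-1}\sum_{i\le N_l}w(y_i)\to1$ almost surely, we obtain $\sqrt l\,[\tilde\varphi_{N_l}-E_p(\varphi)]\Rightarrow N(0,V/M)$.

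Both comparisons now follow from (2.1). $\square$

**Proof of Lemma 1:** Draw a pair $(x,y)$ from $P\times\Gamma$, which has density $w(x)$ with respect to $\Gamma\times\Gamma$, and exchange its entries with probability $\alpha(x,y)$. The resulting pair has density

$$
w(x)[1-\alpha(x,y)]+w(y)\alpha(y,x)=w(x),
$$

because $w(x)\alpha(x,y)=\min\{w(x),w(y)\}$ is symmetric. So this random exchange preserves $P\times\Gamma$.

The list $A_t$ arises from $A_{t-1}$ by applying this exchange to the entries $x_{t-1}$ and $y_t$, using $u_t$, which is independent of $A_{t-1}$. If $A_{t-1}\sim P\times\Gamma^n$, the remaining entries are independent of these two and are left in place, so $A_t\sim P\times\Gamma^n$. Both assertions follow by induction. $\square$

**Proof of Theorem 2:** Let $B_n$ denote the right side of (3.2), so that $B_n\le E_p(f^2)<\infty$. Put

$$
h=\frac{wf}{n+w},\qquad T=h(x_0)+\sum_{i=1}^n h(y_i).
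$$

The terms of $T$ are independent and $dP=w\,d\Gamma$, so

$$
\operatorname{var}(T)\le E_p(h^2)+nE_\rho(h^2)=E_\rho[(w+n)h^2]=B_n. \tag{A.1}
$$

By Lemma 1, $T$ is also the sum of $h$ over the entries of $A_t$, and $A_t$ is distributed as $A_0$. Hence $(x_t,T)$ is distributed as $(x_0,T)$, and for $1\le t\le n$,

$$
\operatorname{cov}[\varphi(x_t),T]=\operatorname{cov}[\varphi(x_0),T]=E_p(fh)=B_n. \tag{A.2}
$$

Averaging (A.2) over $t$ and using (A.1), we get

$$
0\le\operatorname{var}(\bar\varphi_n-T)=\operatorname{var}(\bar\varphi_n)-2B_n+\operatorname{var}(T)\le\operatorname{var}(\bar\varphi_n)-B_n,
$$

which is (3.2). Finally, $n/(n+w)$ increases to $1$, so $nB_n\to V$ by monotone convergence. Under (1.3), this and (3.1) give $V\le\sigma^2$. $\square$

**Proof of Theorem 3:** By linearity we may take $\varphi\ge0$. Let $\delta$ denote the right side of (3.3), which is a symmetric function of $A_0$. Let $G$ be the indicator of a measurable permutation-invariant set. Lemma 1 gives

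$$
E[\varphi(x_t)G(A_0)]=E[\varphi(x_t)G(A_t)]=E[\varphi(y_0)G(A_0)].
$$

The density of $A_0$ with respect to $\Gamma^{n+1}$ is $w(y_0)$. By the symmetry of $G$, $\delta$, and $\Gamma^{n+1}$,

$$
\begin{aligned}
E[\varphi(y_0)G(A_0)]
&=\frac1{n+1}\int\sum_{i=0}^n w(y_i)\varphi(y_i)\,G\,d\Gamma^{n+1}\\
&=\frac1{n+1}\int\sum_{i=0}^n w(y_i)\,\delta\,G\,d\Gamma^{n+1}
=E[\delta\,G(A_0)].
\end{aligned}
$$

Thus $E[\varphi(x_t)\mid\mathcal S]=\delta$ for $1\le t\le n$, and averaging over $t$ gives (3.3). $\square$
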